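# Probe Variables Revisited: A Short Proof by Complementary Slackness

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## Abstract

A degenerate linear program can have many dual optimal solutions. Liang and Guo [2026] choose among them by adding to each constraint $K+1$ *probe variables* of capacity $1/(MK)$. Their main result is that, as $K,M\to\infty$, the dual solution becomes unique, and that it is the center of the dual optimal polytope when the probe costs follow the direction of that center. We give short proofs of both assertions from complementary slackness. For the center, we write down a primal optimum: fill the probes identically in every row and scale down an optimum of the original program. This determines the whole dual optimal set for every $K\ge1$ and $M>2$, without a limiting argument or a quadratic objective. For uniqueness in the set covering model, adding two inequalities places every dual optimum within $O(1/K)$ of the least-norm one, once $M$ exceeds a threshold independent of $K$. The weighted center theorem requires the penalty parameter to be at least the optimal value. The original proof uses this condition implicitly, and we show that it cannot be dropped.

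**Keywords** Degeneracy · linear programming · probe variables · complementary slackness

## 1 Introduction

Perturbation has been a remedy for degeneracy since the early years of linear programming [Charnes, 1952]. Its first purpose was to stop the simplex method from cycling. In column generation it has a second one, which is to control the dual solution passed to the pricing problem [du Merle et al., 1999].

The Low-Granularity Model (LGM) of Liang and Guo [2026] is a perturbation of this second kind. Its main result is spread over three statements, which we call LG-Theorems 2–4. LG-Theorem 2 says that, for set covering, the model selects the least-norm dual optimum in the limit, and it evaluates the limiting probe cost. LG-Theorem 3 says that the selected point is the dual optimal center when that center has equal coordinates. LG-Theorem 4 extends this to a weighted model (WLGM) whose weights are given by the direction of the center.

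The original argument passes through primal and dual convergence, a lexicographic interpretation, an asymptotic formula for the probe cost, and the solution of a quadratic program by Lagrange multipliers. We replace this chain by one observation: *once the probes are fixed, what remains is the original program with a different right-hand side.*

First, if every row has the same probe values, the right-hand side is merely rescaled, so the dual optimal polytope does not change. The probes then confine each dual value to one cost interval. This proves LG-Theorems 3 and 4 in a paragraph, independently of LG-Theorem 2. For LG-Theorem 4, the "sufficiently large" penalty must be at least the optimal value, since the statement can fail otherwise.

Second, in the LGM the amount removed from each right-hand side is proportional to its dual value, up to one probe. Comparing two optimality inequalities then proves LG-Theorem 2, with a convergence rate.

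Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 state the results on uniqueness and on the center. Section 6 compares the proofs, and Section 7 concludes. Full proofs and two examples are in Section 8.

## 2 Literature review

The relevant earlier work concerns either the primal construction or its effect on the dual.

On the primal side, representing a separable convex cost by bounded variables of increasing unit cost goes back to Charnes and Lemke [1954]. Hochbaum and Shanthikumar [1990] proved proximity theorems for such grid approximations. In column generation, du Merle et al. [1999] used bounded, penalized slack variables for stabilization, and Ben Amor et al. [2009] compared piecewise-linear and quadratic stabilizing terms. The models studied here, and the selection statements about them, are due to Liang and Guo [2026].

On the dual side, a sufficiently small quadratic perturbation of a linear program selects its least-norm optimum [Mangasarian and Meyer, 1979, Mangasarian, 1984]. Friedlander and Tseng [2007] developed the theory for convex programs. González-Sanz and Nutz [2024, Theorem 2.5] found the exact threshold for polytopes by checking a linear inequality at the vertices. We borrow that check and prove it in full. Our step of adding two inequalities is the classical proof that projections are nonexpansive [Brezis, 2011, Proposition 5.3].

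Two further ideas are related to our center proof. That one balanced vector can optimize many convex penalties at once is familiar from Jensen's inequality and from Veinott [1971]. Building a complementary solution by setting ties to one half appears, for example, in Dlask and Werner [2020].

The tools are therefore classical. What we add is the explicit primal optimum of Section 5, and a direct comparison in Section 4 that never forms a regularized dual objective.

## 3 Low-granularity model

Let $A$ be a real matrix with rows indexed by a finite set $J$. Let $c$ be a cost vector, and let $\theta_j\ge0$ be penalties. For $r\in\mathbb R^J$, consider

$$
\mathrm P(r):\qquad \min\Big\{c^\top x+\sum_j\theta_ju_j \;:\; Ax+u\ge r,\ \ x,u\ge0\Big\}.
$$

Its dual maximizes $r^\top\pi$ over the polytope

$$
\mathcal D=\{\pi: A^\top\pi\le c,\ \ 0\le\pi_j\le\theta_j\ \ \forall j\in J\}.
$$

We assume $\mathcal D\neq\emptyset$, as is the case whenever $c\ge0$. The original program is $\mathrm P(b)$, where every $b_j>0$. Write $z^*$ for its optimal value and $\mathcal D^*$ for its set of dual optima.

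Given an integer $K\ge1$ and a number $M>0$, put $\epsilon=1/(MK)$ and $c_{jk}=\theta_jk/K$ for $k=0,\dots,K$. The *probe model* is

$$
\begin{aligned}
\min\quad & c^\top x+\sum_j\theta_ju_j+\sum_{j,k}c_{jk}d_{jk}\\
\text{s.t.}\quad & (Ax)_j+u_j+b_j\sum_k d_{jk}\ge b_j \qquad \forall j\in J,\\
& x,u\ge0,\qquad 0\le d_{jk}\le\epsilon .
\end{aligned}
\tag{1}
$$

A *dual solution* of (1) means the vector $\pi$ of multipliers of its $|J|$ covering rows. The LGM is the case $b=\mathbf 1$ and $\theta_j=\theta>0$, which includes set covering. The WLGM is the case $\theta_j=\theta\eta_j$, with the weights $\eta_j$ recalled in Section 5.

Both proofs use the textbook optimality conditions, grouped as follows (proof in Section 8.1).

**Proposition 1.** *Let $0\le d_{jk}\le\epsilon$ for all $j,k$, and put $r_j=b_j(1-\sum_kd_{jk})$. Then $(x,u,d)$ and $\pi$ are primal and dual optimal for (1) if and only if both of the following hold.*

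*(a) $(x,u)$ and $\pi$ are primal and dual optimal for $\mathrm P(r)$.*

*(b) For all $j,k$: if $d_{jk}>0$ then $c_{jk}\le b_j\pi_j$, and if $d_{jk}<\epsilon$ then $c_{jk}\ge b_j\pi_j$.*

Condition (b) also underlies Theorem 1 of Liang and Guo. The simplification comes from using it together with (a).

## 4 The uniqueness of the limiting dual solution

For finite $K$, the LGM can have a whole segment of dual optima (Example 1). Uniqueness as $K,M\to\infty$ therefore means that all its dual optima converge to a single point. Also, LG-Theorem 2 gives the limiting probe cost as $\|\pi\|^2/(2M\theta)$, where $\|\cdot\|$ is the Euclidean norm. This expression still contains $M$, so we multiply both sides by $M$ before taking the limit. The next theorem proves both assertions with error bounds (proof in Section 8.1).

**Theorem 1.** *Consider the LGM, and let $\bar\pi$ be the point of $\mathcal D^*$ nearest the origin. There is an $M_0$, depending only on $A,c,\theta$, such that for all $M\ge M_0$ and $K\ge1$, every primal optimum $(x,u,d)$ and every dual optimum $\pi$ satisfy*

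$$
\|\pi-\bar\pi\|\le\frac{\theta\sqrt{|J|}}{K},
\qquad
\Big|M\sum_{j,k}c_{jk}d_{jk}-\frac{\|\pi\|^2}{2\theta}\Big|\le\frac{z^*}{2K}.
\tag{2}
$$

*In particular, as $K,M\to\infty$ at any relative rate, $\pi\to\bar\pi$ and $M\sum_{j,k}c_{jk}d_{jk}\to\|\bar\pi\|^2/(2\theta)$.*

Example 1 shows that the distance bound cannot be improved in general by more than a factor of two.

## 5 Dual optimal central distance

### 5.1 The exact dual optimal set

When some dual optimum is proportional to $(\theta_j/b_j)_{j\in J}$, the probe model can be solved explicitly (proof in Section 8.1).

**Theorem 2.** *Suppose that $\pi^*\in\mathcal D^*$ and $t\ge0$ satisfy $b_j\pi_j^*=t\theta_j$ for all $j$. Let $K\ge1$ and $M>2$. If $t\le1$, the set of dual optima of (1) is exactly*

$$
\Big\{\pi\in\mathcal D^*:\ \frac{\lfloor Kt\rfloor}{K}\,\theta_j\le b_j\pi_j\le\frac{\lceil Kt\rceil}{K}\,\theta_j\quad\forall j\in J\Big\}.
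\tag{3}
$$

*If $t>1$, it is exactly $\{\pi\in\mathcal D^*: b_j\pi_j\ge\theta_j\ \ \forall j\in J\}$.*

Thus, when $t\le1$ and $Kt$ is an integer, $\pi^*$ is already the only dual optimum at finite $K$ and $M$.

### 5.2 Recovery of the dual optimal center

**Definition 1** (Liang and Guo, 2026). The *dual optimal center* $\pi^*$ is the average of the vertices of $\mathcal D^*$. The *dual optimal central distance* (DOCD) of $\pi\in\mathcal D^*$ is $\|\pi-\pi^*\|^2$. For $z^*>0$, the *weighted dual optimal direction* is given by $\eta_j=b_j\pi_j^*/z^*$.

LG-Theorems 3 and 4 are the two cases of the following corollary (proof in Section 8.1).

**Corollary 1.** *Let $\pi^*$ and $\eta$ be as in Definition 1. Consider either*

1. *the LGM, when $\eta=\mathbf 1/|J|$; or*
2. *the WLGM, when $\theta_j=\theta\eta_j$ and $\theta\ge z^*$.*

*For all $K\ge1$ and $M>2$, the center $\pi^*$ is a dual optimum of the model. Every dual optimum $\pi$ lies in $\mathcal D^*$ and satisfies*

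$$
|\pi_j-\pi_j^*|\le\frac{\theta_j}{b_jK}\qquad\forall j\in J.
$$

*Hence, as $K\to\infty$, all dual optima converge to $\pi^*$ and their DOCD tends to zero, uniformly in $M>2$.*

The condition $\theta\ge z^*$ is not written in LG-Theorem 4, but its proof relies on it. That proof uses $\lfloor b_j\pi_jK/\theta_j\rfloor$ as the index of a probe. At the center this index is $\lfloor Kz^*/\theta\rfloor$, which exceeds $K$ for large $K$ unless $\theta\ge z^*$. Example 2 shows that the statement is false without the condition, and the last sentence of Theorem 2 says what holds instead. The condition is automatic when $b=\mathbf 1$, since then $z^*=\sum_j\pi_j^*\le\sum_j\theta_j=\theta$.

## 6 Comparison with existing arguments

The only earlier proof we know is that of Liang and Guo. It infers from the formula for the probe cost that the model minimizes $\|\pi\|^2$ over $\mathcal D^*$. That formula concerns one optimal pair at a time, so a further step is needed to compare $\pi$ with the other points of $\mathcal D^*$. Our proofs of convergence do not use the formula at all.

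One could also assemble a proof from the regularization theory of Section 2, in four steps:

1. Form the dual of (1) and eliminate the multipliers of the probe bounds.
2. Approximate the resulting piecewise-linear penalty uniformly by a quadratic.
3. Prove convergence of the optimizers, by compactness or by exact regularization and a stability estimate.
4. Show that the center minimizes the weighted quadratic.

Our proof of the center theorems needs none of these steps, since it checks a single primal–dual pair. It also covers zero weights $\eta_j$, for which the weighted quadratic is undefined. Our proof of Theorem 1 replaces steps 1 and 2 by a count of the filled probes. From step 3 it keeps only the vertex check and the addition of two inequalities.

## 7 Conclusion

The selection theorems of Liang and Guo follow from treating the probes as a change of right-hand side. If the weights match the center and the probe costs reach high enough, this change is a rescaling, and the dual optimal set can be read off for every $M>2$. In the unweighted model, with no assumption on the center, the same observation gives convergence to the least-norm dual optimum at rate $1/K$ for all sufficiently large $M$.

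## 8 Proofs of Statements and Additional Material

### 8.1 Proof of statements

**Proposition 1** (optimality conditions).

*Proof.* Recall the complementary slackness theorem for a minimization LP with "$\ge$" rows and bounds on the variables. A feasible point and row multipliers $\pi$ are both optimal exactly when:

- $\pi\ge0$, and $\pi$ vanishes on slack rows;
- each variable above its lower bound has reduced cost at most zero;
- each variable below its (possibly infinite) upper bound has reduced cost at least zero.

The rows of (1) read $Ax+u\ge r$. So feasibility and the conditions on the rows, on $x$ and on $u$ are those of $\mathrm P(r)$, which is (a). The reduced cost of $d_{jk}$ is $c_{jk}-b_j\pi_j$, so the remaining conditions are (b). □

**Theorem 1** (the least-norm limit).

*Proof.* Put $a_j=K\pi_j/\theta\in[0,K]$. By (b),

$$
d_{jk}=\epsilon\ \text{ for }k<a_j,\qquad d_{jk}=0\ \text{ for }k>a_j.
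\tag{4}
$$

Hence $a_j\le\sum_kd_{jk}/\epsilon\le a_j+1$. In terms of $s_j=\theta M\sum_kd_{jk}$, this says $0\le s_j-\pi_j\le\theta/K$.

By (a), $\pi$ maximizes $r^\top v$ over $v\in\mathcal D$, where $r=\mathbf 1-s/(\theta M)$. Comparing with $v=\bar\pi$ gives

$$
\theta M\,(z^*-\mathbf 1^\top\pi)\le s^\top(\bar\pi-\pi).
\tag{5}
$$

On the other hand, for all $M$ above a threshold $M_0$ depending only on $A,c,\theta$,

$$
\bar\pi^\top(\bar\pi-v)\le\theta M\,(z^*-\mathbf 1^\top v)\qquad\forall v\in\mathcal D.
\tag{6}
$$

Indeed, both sides are affine in $v$, so it suffices to check the finitely many vertices of $\mathcal D$. At a vertex outside $\mathcal D^*$, the right side tends to $+\infty$ with $M$. At a vertex in $\mathcal D^*$, the right side is zero, and the left side is at most zero because $\|\bar\pi+\tau(v-\bar\pi)\|^2$ is minimized over $\tau\in[0,1]$ at $\tau=0$.

Adding (5) to (6) with $v=\pi$ gives $(s-\bar\pi)^\top(\bar\pi-\pi)\ge0$. Therefore

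$$
\|\bar\pi-\pi\|^2\le\|(s-\bar\pi)+(\bar\pi-\pi)\|^2=\|s-\pi\|^2\le|J|\,\theta^2/K^2,
$$

which is the first bound in (2).

For the second bound, (4) places $\sum_k k\,d_{jk}/\epsilon$ between

$$
\sum_{k<a_j}k\ge\frac{a_j^2-a_j}{2}
\qquad\text{and}\qquad
\sum_{k\le a_j}k\le\frac{a_j^2+a_j}{2}.
$$

Multiplying by $\theta/K^2$ gives $\big|M\sum_kc_{jk}d_{jk}-\pi_j^2/(2\theta)\big|\le\pi_j/(2K)$. Now sum over $j$ and use $\mathbf 1^\top\pi\le z^*$. □

**Theorem 2** (the exact dual optimal set).

*Proof.* In every row, set

$$
d_{jk}=\begin{cases}\epsilon,&k<Kt,\\ \epsilon/2,&k=Kt,\\ 0,&k>Kt.\end{cases}
$$

Then $r=\lambda b$ for a single scalar $\lambda\ge1-(K+1)\epsilon\ge1-2/M>0$. Let $(x^*,u^*)$ be optimal for $\mathrm P(b)$. By scaling, $\mathrm P(\lambda b)$ has the primal optimum $(\lambda x^*,\lambda u^*)$ and the dual optimal set $\mathcal D^*$. So, for the point $(\lambda x^*,\lambda u^*,d)$, condition (a) says exactly that $\pi\in\mathcal D^*$. Condition (b) says that, for all $j$ and all $k\in\{0,\dots,K\}$,

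$$
b_j\pi_j\ge\theta_jk/K\ \text{ if }k\le Kt,\qquad b_j\pi_j\le\theta_jk/K\ \text{ if }k\ge Kt.
\tag{7}
$$

The vector $\pi^*$ satisfies both conditions, so this point is optimal for (1). By Proposition 1 again, the dual optima of (1) are exactly the $\pi\in\mathcal D^*$ that satisfy (7). For $t\le1$ this is the set (3). For $t>1$, (7) reduces to $b_j\pi_j\ge\theta_j$. □

**Corollary 1** (recovery of the center).

*Proof.* In case 1, $\pi^*=(z^*/|J|)\mathbf 1$. Take $t=z^*/(|J|\theta)$, which is at most 1 because $\pi^*\in\mathcal D$. In case 2, $b_j\pi_j^*=z^*\eta_j$, so take $t=z^*/\theta\le1$. In both cases Theorem 2 applies, and the $j$-th interval in (3) contains $b_j\pi_j^*$ and has length at most $\theta_j/K$. □

### 8.2 Supplementary examples

Fix an integer $L\ge2$, as large as desired. For $\beta>0$, consider

$$
\min\{x+Lu_1+Lu_2:\ x+u_1\ge\beta,\ \ x+u_2\ge\beta,\ \ x,u_1,u_2\ge0\}.
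$$

Here $\mathcal D^*=\{\pi\ge0:\pi_1+\pi_2=1\}$, so $z^*=\beta$ and $\pi^*=\eta=(1/2,1/2)$. Theorem 2 applies with $t=\beta/(2L)$. Let $M>2$.

**Example 1** (uniqueness can fail for arbitrarily large finite $K$). Take $\beta=1$, which gives the LGM with $\theta=L$. If $K$ is an odd multiple of $L$, then (3) is the segment

$$
\Big\{\big(\tfrac12+h,\ \tfrac12-h\big):\ |h|\le\frac{\theta}{2K}\Big\}.
$$

Its endpoints lie at distance $\theta\sqrt2/(2K)$ from $\bar\pi=\pi^*$, which is half the distance bound in Theorem 1.

**Example 2** (the condition $\theta\ge z^*$ cannot be dropped). Take $\beta=4L$. This gives the WLGM with the exact direction $\eta$ and with $\theta=2L<z^*$. Since $t=2$, its dual optimal set is

$$
\{\pi:\ \pi_1+\pi_2=1,\ \ \pi_1,\pi_2\ge1/4\}
$$

for every $K$ and every $M>2$. This segment does not shrink to the center, however large the penalty $L$ is relative to the cost of the column.
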